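# An Expurgated Bound with a Singleton Constraint, and the Reliability of Binary-Input Channels at Low Duty Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, on every discrete memoryless channel, the expurgated exponent of Csiszár, Körner and Marton (CKM) remains achievable when a Singleton-type constraint is added to the minimization that defines it or its multi-letter versions. The resulting exponent is never smaller than the CKM exponent, or than Merhav's Chernoff-distance exponent. For every binary-input channel whose Bhattacharyya distance $d$ is finite and at least $2.5$, it strictly exceeds all multi-letter expurgated exponents and the random coding exponent, at an explicit rate and an explicit sparse composition.

We also prove a matching converse. Suppose that the fraction $w$ of ones tends to zero, with $e^{-2d}=w^{\beta+o(1)}$, $R=w^{1+\mu+o(1)}$ and $\max\{0,1-\beta\}<\mu<1/2$. Then the reliability function of binary-input channels at that composition is $2dw-(\beta+\mu+o(1))R$. The expurgated bounds give at most $2dw-(\beta/(1-\mu)+o(1))R$, which is smaller.

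## 1. Introduction

At low rates, the standard lower bound on the reliability function is Gallager's expurgated exponent [2], whose fixed composition form is due to Csiszár, Körner and Marton [3]. Merhav [1, Theorem 1] used type class enumeration to derive a version with a free Chernoff parameter. Scarlett *et al.* [4] later found a dual form of the CKM exponent which contains that version as a special case. Random Gilbert–Varshamov codes [5] attain the CKM and random coding exponents simultaneously, and the analysis in [6] can improve on the CKM exponent at relatively high rates.

Shannon, Gallager and Berlekamp [7] conjectured that the multi-letter expurgated exponent is tight below the critical rate. Katsman, Tsfasman and Vlăduţ [8] refuted this for symmetric channels with 49 or more inputs, using algebraic-geometry codes. Dalai and Polyanskiy [9] refuted it for typewriter channels with as few as four inputs. Both arguments are tailored to their channels. For binary inputs, Ericson and Zinoviev [10] constructed sparse constant weight codes beyond the Gilbert–Varshamov bound. Their distance guarantee already implies that the CKM exponent can be exceeded on sufficiently clean channels, but it does not give the right exponent (see Section 5).

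This paper makes three contributions. First, Theorem 1 strengthens the expurgated coding theorem for an arbitrary channel and composition. Second, Theorem 2 shows that the gain is strict, at a specified rate and sparse composition, for all binary-input channels with $2.5\le d<\infty$. Third, Theorem 3 determines the reliability function of binary-input channels, up to an explicit error term, in a region of sparse compositions that lies within the curved part of the expurgated bound. We claim no gain for binary inputs with the uniform composition.

Several ingredients are borrowed. Averaging an algebraic-geometry code over divisor classes goes back to Vlăduţ [11]; see also [8]. Random column multipliers were used in concatenated codes by Thommesen [12], and recently with algebraic-geometry outer codes in [13]. The pulse-position inner code is that of [10]. Our converse starts from Johnson's counting argument [14] and, like the bounds for the binary symmetric channel in [15], accounts for many neighbors of each codeword. Its new step is an estimate of the overlap between error events that depends on the channel only through $d$.

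Section 2 recalls the known exponents. Section 3 evaluates them for binary inputs and states the coding theorem, which is derived in Section 4. Section 5 contains the converse, and Section 6 gives a physical interpretation.

## 2. Background

Let $W(y|x)$ be a discrete memoryless channel (DMC) with finite alphabets $\mathcal X$ and $\mathcal Y$. The Bhattacharyya distance
$$d(x,x')=-\ln\sum_y\sqrt{W(y|x)W(y|x')}\in[0,\infty]$$
is extended additively to strings. We write $h(\cdot)$ for the binary entropy and $D(\cdot\|\cdot)$ for divergence, both in nats.

A sequence of codes has *rate* $R$ and *composition* $Q$ if the code of length $n$ has $e^{nR+o(n)}$ words, all of one type, and that type tends to $Q$. Its exponent is $\liminf_n-\frac1n\ln P_{\max}$, where $P_{\max}$ is the maximal error probability. The reliability function $E(R,Q)$ is the supremum of these exponents. Under maximum likelihood decoding, the error probability of a codeword $\boldsymbol x$ satisfies
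$$P_{e|\boldsymbol x}\le\sum_{\boldsymbol x'\ne\boldsymbol x}e^{-d(\boldsymbol x,\boldsymbol x')}.\tag{1}$$

Theorem 1 of [1] states that $E(R,Q)$ is at least
$$\sup_{\rho\ge1,\ 0\le s\le1}\Big\{-\rho\sum_xQ(x)\ln\sum_{x'}Q(x')\Big[\sum_yW^{1-s}(y|x)W^s(y|x')\Big]^{1/\rho}-\rho R\Big\}.\tag{2}$$
The CKM theorem [3] states that $E(R,Q)$ is at least
$$\mathcal E_{\rm CKM}(R,Q)=\min\{\mathbb E\,d(X,X')+I(X;X'):\ P_X=P_{X'}=Q,\ I(X;X')\le R\}-R.\tag{3}$$
By [4, Theorem 3], one obtains (3) from (2) by inserting a factor $e^{a(x')-a(x)}$ in the square brackets and maximizing also over the function $a$. Hence (2) never exceeds (3).

If $U$ has distribution $P$ on $\mathcal X^k$, the *composition* of $P$ is $Q(x)=\frac1k\sum_i\Pr\{U_i=x\}$. Applying (3) to $W^k$ gives the multi-letter expurgated exponent $\frac1k\mathcal E_{\rm CKM}(kR,P)$. The random coding exponent is
$$E_r(R,Q)=\min_V\{D(V\|W|Q)+[I(Q,V)-R]_+\}.$$
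Our benchmark is the best of all these bounds,
$$\mathcal E_*(R,Q)=\max\Big\{E_r(R,Q),\ \sup_{k,P}\tfrac1k\mathcal E_{\rm CKM}(kR,P)\Big\},$$
where $P$ ranges over the distributions of composition $Q$.

## 3. Preliminary Observations and the Coding Theorem

We first evaluate the benchmark for $\mathcal X=\{0,1\}$. In this case we always assume $0<d<\infty$, where $d=d(0,1)$. We put $z=e^{-d}$ and identify $Q$ with $w=Q(1)\in(0,1/2]$.

A joint distribution with both marginals $Q$ is determined by $a=\Pr\{X'=1|X=1\}$. With $b=w(1-a)/(1-w)$, we have $\mathbb E\,d(X,X')=2dw(1-a)$ and $I(X;X')=w\,i(a)$, where
$$i(a)=a\ln\frac aw+2(1-a)\ln\frac{1-a}{1-w}+\frac{(1-w)(1-b)}w\ln\frac{1-b}{1-w}.$$
The function $i$ is strictly convex and increases on $[w,1]$, with
$$i'(a)=\ln\frac{a(1-b)}{(1-a)b}.$$
Moreover,
$$a\ln\frac aw-a\le i(a)\le a\ln\frac aw,\qquad w\le a\le\tfrac12.\tag{4}$$
The lower bound follows from $i(a)\ge D(a\|w)$. For the upper bound, $\ln u\le u-1$ shows that the last two terms of $i(a)$ sum to at most $\frac{a-w}{1-w}[(1-b)-2(1-a)]\le0$.

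Let $R_1$ be the mutual information at the unconstrained minimizer of $\mathbb E\,d+I$, that is, at the solution of $i'(a)=2d$. The range $R\le R_1$ is the curved part of (3). We shall use two immediate consequences:

- **(A)** If $w\,i(a)\le R$, then $\mathcal E_{\rm CKM}(R,w)\le w[2d(1-a)+i(a)]-R$.
- **(B)** If some $a>w$ has $w\,i(a)\ge R$ and $i'(a)\le2d$, then $R\le R_1$.

The next lemma is essentially classical; compare Jelinek [16] and Blahut [17].

**Lemma 1.** *For binary inputs and $0<R\le R_1$, we have $\mathcal E_*(R,w)=\mathcal E_{\rm CKM}(R,w)$.*

*Proof.* Let $\Phi_\rho(P)$ be the minimum of $I(U;U')+\mathbb E\,d(U,U')/\rho$ over joint distributions with both marginals $P$. By Lagrange duality,
$$\mathcal E_{\rm CKM}(kR,P)=\sup_{\rho\ge1}\rho[\Phi_\rho(P)-kR].$$
For the multi-letter exponents, it therefore suffices to prove $\Phi_\rho(P)\le k\Phi_\rho(Q)$.

The $2\times2$ matrix $K=(e^{-d(x,x')/\rho})$ is positive definite with positive entries, and so is $K_k=K^{\otimes k}$. Let $\lambda$ minimize $\frac12\langle\lambda,K_k\lambda\rangle-\sum_uP(u)\ln\lambda(u)$ among vectors that are positive on the support of $P$ and zero elsewhere. The stationarity condition says that $\pi^*(u,u')=\lambda(u)\lambda(u')K_k(u,u')$ has both marginals $P$. For any $\pi$ with these marginals,
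$$I+\mathbb E\,d/\rho=D(\pi\|\pi^*)+2\,\mathbb E_P\ln(\lambda/P).$$
Hence $\Phi_\rho(P)=2\,\mathbb E_P\ln(\lambda/P)$.

Let $\nu$ be the corresponding vector for $Q$, so that $K\nu=Q/\nu$. Both $\lambda$ and $\nu^{\otimes k}$ have norm one in the inner product defined by $K_k$. The Cauchy–Schwarz and Jensen inequalities give
$$1\ge\langle\lambda,K_k\nu^{\otimes k}\rangle=\mathbb E_P\Big[\frac{\lambda(U)}{P(U)}\prod_j\frac{Q(U_j)}{\nu(U_j)}\Big]\ge e^{[\Phi_\rho(P)-k\Phi_\rho(Q)]/2},$$
as required.

For $E_r$, take $\rho=1$ and give $(X,X',Y)$ the distribution $\nu(x)\nu(x')\sqrt{W(y|x)W(y|x')}$. Then $X-Y-X'$ is a Markov chain, so $I(X;Y)\ge R_1\ge R$. Substitution gives
$$D(P_{Y|X}\|W|Q)+I(X;Y)=2\,\mathbb E_Q\ln(\nu/Q)=\Phi_1(Q).$$
Thus $E_r\le\Phi_1(Q)-R\le\mathcal E_{\rm CKM}$. ∎

Longer blocks of letters are therefore of no help by themselves. They do, however, provide a large alphabet, and over a large alphabet there are codes whose Hamming distance nearly meets the Singleton bound. The following theorem says that this property can be had together with all the guarantees of expurgation. For $P$ on $\mathcal X^k$, define
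$$\mathcal E(R,P,\delta)=\frac1k\min\big\{\mathbb E\,d(U,U')+I(U;U')\big\}-R,\tag{5}$$
where the minimum is over joint distributions satisfying
$$P_U=P_{U'}=P,\qquad I(U;U')\le kR,\qquad\Pr\{U\ne U'\}\ge\delta.$$

**Theorem 1.** *Consider an arbitrary DMC, a distribution $P$ on $\mathcal X^k$ of composition $Q$, and a rate with $0<kR<H(P)$. Let $p$ be a prime such that $P$ has at most $q=p^2$ atoms, and put*
$$\delta=\frac{H(P)-kR}{\ln q}-\frac1{p-1}.$$
*Then some sequence of codes of rate $R$ and composition $Q$ has exponent at least $\mathcal E(R,P,\delta)$.*

Dropping the last constraint in (5) gives $\frac1k\mathcal E_{\rm CKM}(kR,P)$, which is nonpositive when $kR\ge H(P)$. So Theorem 1 implies every multi-letter expurgated bound and, with $k=1$, Theorem 1 of [1]. To see a strict gain, we take $P$ to be pulse-position modulation.

**Corollary 1.** *For binary inputs, let $R>0$, let $p$ be a prime with $q=p^2\le1/w$, and put $\theta=\frac R{w\ln q}+\frac1{p-1}$. If $\theta\,[1+(q-1)z^2]\le1$, then*
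$$E(R,w)\ge w[2d(1-\theta)+D(\theta\|1/q)]-R\ge w[2d(1-\theta)-h(\theta)].\tag{6}$$

*Proof.* Apply Theorem 1 with $k=q$, with $P$ uniform on the $q$ unit vectors, and with rate $R/(wq)$. This is allowed because $\theta<1$, and it gives $\delta=1-\theta$.

If $\Pr\{U=U'\}=s$, then $\mathbb E\,d(U,U')=2d(1-s)$, and $I(U;U')\ge D(s\|1/q)$ by data processing. The convex function $2d(1-s)+D(s\|1/q)$ is minimized at $s=1/[1+(q-1)z^2]\ge\theta$. Its minimum over $s\le\theta$ is therefore attained at $\theta$.

Now append zeros to the code of length $\lfloor wqn\rfloor$ to reach length $n$. This multiplies the rate, the fraction of ones and the exponent by $wq$, which proves the first inequality. The second follows from $D(\theta\|1/q)\ge\theta\ln q-h(\theta)$ and $\theta\ln q\ge R/w$. ∎

**Theorem 2.** *Let $w=1/961$ and $R=0.321\,w$. Every binary-input DMC with $2.5\le d<\infty$ satisfies*
$$E(R,w)-\mathcal E_*(R,w)\ge(0.0198\,d-0.0487)\,w>0.$$

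*Proof.* We have $i(0.1)>0.36$ and $i'(0.1)<4.8$, so (B) and Lemma 1 give $\mathcal E_*=\mathcal E_{\rm CKM}$. Take $p=31$, for which no zeros need to be appended. To six decimals,
$$\theta=0.080072,\qquad D(\theta\|1/961)=0.271945,\qquad i(0.09)=0.320616.$$
Since $\theta(1+960e^{-5})<0.6$, the bound (6) applies. Subtracting (A) with $a=0.09$ leaves
$$w[2d(0.09-\theta)+D(\theta\|1/961)-i(0.09)]\ge(0.0198\,d-0.0487)\,w.\qquad∎$$

*Example.* Theorem 2 covers the binary symmetric channel with crossover probability in $(0,0.0016]$, the Z-channel with crossover probability in $(0,0.0067]$, and the erasure channel with erasure probability in $(0,0.082]$. For large $d$, the guaranteed gain at this point is about one percent of the exponent. The theorem also applies to any DMC having two inputs at a finite distance of at least $2.5$, with $Q$ supported on those inputs.

## 4. Derivation of the New Exponent

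We use three standard facts about smooth, projective, geometrically irreducible curves over $\mathbb F_q$, where $q=p^2$.

**(F1)** [18] For every prime $j\ne p$, the modular curve $X_0(j)$ over $\mathbb F_q$ has genus at most $(j+1)/12$ and at least $(p-1)(j+1)/12$ rational points. The ratio of consecutive primes tends to one. Hence, for every $N$, there is a curve with at least $N$ rational points and genus $g\le N/(p-1)+o(N)$.

**(F2)** [19] The number $J$ of divisor classes of degree $m$ is finite and independent of $m$. Every class has a representative $G$ whose support avoids any given finite set of points. The Riemann–Roch space $\mathcal L(G)$ has dimension at least $m-g+1$.

**(F3)** [19] For $0<\xi<1/q$,
$$Z(\xi)=\sum_{\Delta\ge0}\xi^{\deg\Delta}=\prod_{\mathfrak p}\frac1{1-\xi^{\deg\mathfrak p}}=\frac{F(\xi)}{(1-\xi)(1-q\xi)},$$
where the sum is over effective divisors and the product is over places. Here $F(\xi)=\prod_{j=1}^{2g}(1-\omega_j\xi)$ with $|\omega_j|=\sqrt q$, and $F(1/q)=Jq^{-g}$.

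The first step is an ensemble that has a guaranteed distance, yet contains any given word with at most polynomially more probability than a random linear code does.

**Lemma 2.** *Suppose that a curve of genus $g$ has $N\ge2$ distinct rational points. Let $\kappa\ge1$ be an integer with $m=\kappa+g-1<N$. There is a random linear code $C\subset\mathbb F_q^N$ of dimension $\kappa$ whose nonzero words always have at most $m$ zero coordinates, and which satisfies*
$$\Pr\{\boldsymbol c\in C\}\le8e^3N\,q^{\kappa-N}\qquad\text{for every }\boldsymbol c\ne0.$$

*Proof.* Call the points $\mathfrak p_1,\dots,\mathfrak p_N$. Choose a divisor class of degree $m$ uniformly at random, with a representative $G$ avoiding these points. Independently, choose $v_1,\dots,v_N$ independently and uniformly from $\mathbb F_q^*$. Map $f\in\mathcal L(G)$ to the word $(v_jf(\mathfrak p_j))_{j\le N}$.

For $f\ne0$, the divisor $(f)+G$ is effective of degree $m$, and it contains $\mathfrak p_j$ exactly when $f(\mathfrak p_j)=0$. So the word has at most $m<N$ zeros, and the map is injective. Let $C$ be any $\kappa$-dimensional subspace of its image.

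Fix $\boldsymbol c\ne0$, with zero set $S$ of size $s$. Let $B_S$ be the number of effective divisors of degree $m$ that contain $\mathfrak p_j$ exactly for $j\in S$. The map $f\mapsto(f)+G$ is $(q-1)$-to-one onto the effective divisors in the class of $G$. Hence the expected number of functions with zero set $S$ is $(q-1)B_S/J$. Each of them is mapped to $\boldsymbol c$ with probability $(q-1)^{s-N}$, and so
$$\Pr\{\boldsymbol c\in C\}\le(q-1)^{1+s-N}B_S/J.\tag{7}$$

In the Euler product, requiring a rational point multiplies its factor by $\xi$, and forbidding it multiplies its factor by $1-\xi$. Therefore
$$B_S\le\xi^{s-m}(1-\xi)^{N-s}Z(\xi).$$
Take $\xi=(1-1/N)/q$. Then
$$\xi^{s-m}\le4q^{m-s},\qquad(1-\xi)^{N-s}\le e\,(1-1/q)^{N-s},\qquad Z(\xi)\le2NF(\xi).$$
Since $g<N$, (F3) also gives
$$\frac{F(\xi)}{F(1/q)}\le\Big(1+\frac1{N(\sqrt q-1)}\Big)^{2g}\le e^2.$$
Thus $B_S\le8e^3NJ\,q^{m-g-N}(q-1)^{N-s}$. Substituting in (7) completes the proof. ∎

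*Proof of Theorem 1.* If $\delta\le0$, the claim is the CKM theorem for $W^k$, so assume $\delta>0$. Put $N=\lfloor n/k\rfloor$ and identify the support of $P$ with a subset of $\mathbb F_q$. Let $\mathcal T\subset\mathbb F_q^N$ be the class of a type $P_N\to P$ supported on this subset. Each member of $\mathcal T$ is a channel input of length $kN$, which we complete to length $n$ with a fixed letter. These inputs share a type that tends to $Q$.

Let $\kappa$ be the least integer for which $M_0=q^{\kappa-N}|\mathcal T|$ is at least $2e^{nR}$. Then $M_0\le2qe^{nR}$ and
$$\frac\kappa N\to1-\frac{H(P)-kR}{\ln q}>0.$$
With the curves of (F1), we have $m/N\le1-\delta+o(1)$, so Lemma 2 applies for large $n$. Shift its code $C$ by an independent uniform vector, and let $\mathcal B$ be the intersection of the shifted code with $\mathcal T$. Then $\mathbb E|\mathcal B|=M_0$.

For $\boldsymbol u\in\mathcal B$ and a joint type $\pi$ with marginals $P_N$, let $N_{\boldsymbol u}(\pi)$ count the other words of $\mathcal B$ that have joint type $\pi$ with $\boldsymbol u$. Two distinct words $\boldsymbol u,\boldsymbol u'\in\mathcal T$ both lie in $\mathcal B$ with probability $q^{\kappa-N}\Pr\{\boldsymbol u'-\boldsymbol u\in C\}$. At most $(N+1)^{2q}|\mathcal T|^2e^{-NI(\pi)}$ pairs have joint type $\pi$. By Lemma 2,
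$$\mathbb E\sum_{\boldsymbol u\in\mathcal B}N_{\boldsymbol u}(\pi)\le A_NM_0^2e^{-NI(\pi)},\qquad A_N=8e^3N(N+1)^{2q}.$$

Remove $\boldsymbol u$ if, for some $\pi$,
$$N_{\boldsymbol u}(\pi)>2(N+1)^{q^2}A_NM_0e^{-NI(\pi)}.$$
There are at most $(N+1)^{q^2}$ joint types, so on average at most $M_0/2$ words are removed. Some realization therefore retains at least $e^{nR}$ words, and we keep $\lceil e^{nR}\rceil$ of them. For some $\epsilon_N\to0$, all the words kept satisfy
$$N_{\boldsymbol u}(\pi)\le e^{N[kR-I(\pi)+\epsilon_N]}\qquad\text{for all }\pi.\tag{8}$$

Suppose that $\pi$ is the joint type of two distinct codewords. Then $I(\pi)\le kR+\epsilon_N$ by (8). Since their difference belongs to $C$, we also have $\pi\{U\ne U'\}\ge1-m/N\ge\delta-o(1)$. Let $\pi_N$ minimize $\mathbb E_\pi d+I(\pi)$ among these joint types. By (1) and (8),
$$P_{\max}\le(N+1)^{q^2}\exp\{-N[\mathbb E_{\pi_N}d+I(\pi_N)-kR-\epsilon_N]\}.$$
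Every limit point of $\pi_N$ is feasible in (5). The objective is lower semicontinuous, even when $d$ takes infinite values. Hence the exponent is at least $\mathcal E(R,P,\delta)$. ∎

## 5. A Matching Converse for Binary Inputs

For binary inputs, write
$$L=\ln\frac1w,\qquad\tau=\frac R{wL},\qquad\ell=\ln\frac1\tau.$$

**Theorem 3.** *Consider a binary-input DMC with $w\le1/2$, $L\sqrt w\le\tau\le1/16$ and $\ln(5\tau/w)\le2d<\infty$. Then*
$$-\Big(\frac{10d}L+4\Big)\le\frac{E(R,w)-w[2d(1-\tau)-\tau\ell]}{w\tau}\le\frac{2d}L+\ln\ell+5,\tag{9}$$
*whereas*
$$\mathcal E_*(R,w)\le w[2d(1-\tau)-\bar\rho\,\tau(\ell-1)],\qquad\bar\rho=\frac{2d}{\ln(e\tau/w)}>1.\tag{10}$$

The term $\tau\ell$ thus enters the reliability function once, while the expurgated bounds pay it about $\bar\rho$ times. A scaling limit makes the difference explicit.

**Corollary 2.** *Consider any family of binary-input DMCs, compositions and rates with $w\to0$, $2d/L\to\beta<\infty$ and $\ell/L\to\mu$, where $\max\{0,1-\beta\}<\mu<1/2$. Then*
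$$E(R,w)=2dw-(\beta+\mu+o(1))R,\qquad\mathcal E_*(R,w)\le2dw-\Big(\frac\beta{1-\mu}+o(1)\Big)R.$$

*Proof.* The hypotheses of Theorem 3 hold for small $w$. Substitute $w\tau=R/L$ and $\bar\rho\to\beta/(1-\mu)$ in (9) and (10). ∎

The two coefficients of $R$ differ by $\mu(\beta+\mu-1)/(1-\mu)>0$, and their ratio approaches $2$ as $\beta\to\infty$ and $\mu\to1/2$. For comparison, using only the minimum distance of [10] in (1) gives the coefficient $\beta+1$.

The upper bound in (9) rests on the following lemma.

**Lemma 3.** *For binary inputs, suppose that $z^2\le\sigma\le1/8$ and $R>w\sigma\ln\frac1{w(1-\sigma)}$. Put $\Lambda=6+4\ln(1/\sigma)$. Then*
$$E(R,w)\le w\Big[2d(1-\sigma)-\sigma\ln\frac1\sigma+\sigma\ln(4e\Lambda)\Big].$$

*Proof.* Regard the $M$ codewords as subsets $x\subset\{1,\dots,n\}$ of size $N$, where $N/n\to w$, and put $t=\lfloor\sigma N\rfloor$. Throughout, $n$ is large. Write $W_0,W_1$ for the two rows of the channel and $W_x$ for the output distribution of the codeword $x$. Let $V=\sqrt{W_0W_1}/z$.

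*Step 1: two codewords.* Define $P_{x,x'}=\sqrt{W_xW_{x'}}/z^{|x\triangle x'|}$. This is a product distribution, equal to $V$ on $x\triangle x'$, to $W_1$ on $x\cap x'$, and to $W_0$ elsewhere.

Under $P_{x,x'}$, the variable $\ln(W_x/W_{x'})$ is a sum of at most $n$ independent bounded terms. Its mean is zero, because $|x\setminus x'|=|x'\setminus x|$. By Chebyshev's inequality, the set $A_{x,x'}$ on which its absolute value is at most $n^{2/3}$ has probability at least $1/2$. Setting $f_{x,x'}=P_{x,x'}\mathbf 1_{A_{x,x'}}$, we obtain
$$\min\{W_x,W_{x'}\}\ge e^{-n^{2/3}}z^{2(N-|x\cap x'|)}f_{x,x'},\qquad\sum_yf_{x,x'}(y)\ge\tfrac12.\tag{11}$$

Every decoder has $P_{\max}\ge\frac12\sum_y\min\{W_x(y),W_{x'}(y)\}$. So if two codewords share more than $2t$ elements, then
$$-\tfrac1n\ln P_{\max}\le2dw(1-2\sigma)+o(1).$$
This is within the claimed bound, since $2d\ge\ln(1/\sigma)$. From now on, we assume that all intersections have size at most $2t$.

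*Step 2: many neighbors.* Call a $t$-subset $T\subset x$ *shared* if another codeword contains it. At most $\binom nt$ of the pairs $(x,T)$ are not shared. The hypothesis on $R$ gives
$$\binom nt\Big/\binom Nt\le\Big(\frac n{N-t}\Big)^t\le\frac M2,$$
so at least half of the $M\binom Nt$ pairs are shared.

For each shared $T\subset x$, choose a codeword $x_T\ne x$ that contains it. Among the shared subsets of $x$, keep those with the most frequent value of $|x\cap x_T|\in[t,2t]$, and call this family $\mathcal F_x$. Then
$$\sum_x|\mathcal F_x|\ge\frac M{2(t+1)}\binom Nt.\tag{12}$$

*Step 3: the error events overlap little.* Fix $x$ and abbreviate $P_T=P_{x,x_T}$ and $f_T=f_{x,x_T}$. We claim that, for every $T\in\mathcal F_x$,
$$\sum_{T'\in\mathcal F_x}\sum_y\sqrt{P_T(y)P_{T'}(y)}\le\Gamma:=2(4e\Lambda)^{\sigma N}.\tag{13}$$
Let $b_0=\sum\sqrt{VW_0}$ and $b_1=\sum\sqrt{VW_1}$, both of which are at most one. The inner sum in (13) equals
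$$b_0^{\,|(x_T\triangle x_{T'})\setminus x|}\;b_1^{\,|(x_T\triangle x_{T'})\cap x|}.$$

Suppose first that $b_0\le e^{-h(\sigma)}$. If $x_{T'}\ne x_T$, the exponent of $b_0$ is at least $2(N-4t)\ge N$. These terms sum to at most $\binom Nte^{-Nh(\sigma)}\le1$. If $x_{T'}=x_T$, then $T'\subset x\cap x_T$, which leaves at most $4^t$ choices. The total is at most $4^t+1\le\Gamma$.

Suppose next that $b_0>e^{-h(\sigma)}$. Decomposing the unit vector $\sqrt V$ along $\sqrt{W_0}$ and its orthogonal complement gives $b_1\le z+\sqrt{1-b_0^2}$. Since $h(\sigma)\le\sigma\ln(e/\sigma)$, it follows that
$$b_1^2\le2z^2+4h(\sigma)\le\sigma\Lambda.$$
The sets $x\cap x_T$ and $x\cap x_{T'}$ have equal size. So the exponent of $b_1$ is at least $2j$, where $j=|T'\setminus x_T|\le t$. At most $4^t\binom Nj$ sets $T'$ have a given value of $j$. The left side of (13) is therefore at most
$$4^t\sum_{j=0}^t\binom Nj(\sigma\Lambda)^j\le(4\Lambda)^t(1+\sigma)^N\le\Gamma.$$
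This proves (13).

Now put $\Sigma=\sum_{T\in\mathcal F_x}\sqrt{f_T}$. Wherever $\Sigma>0$, we have $\max_Tf_T\ge\sum_Tf_T^{3/2}/\Sigma$. By the Cauchy–Schwarz inequality, (11) and (13),
$$\sum_y\max_{T\in\mathcal F_x}f_T(y)\ge\sum_{T\in\mathcal F_x}\frac{\big(\sum_yf_T(y)\big)^2}{\sum_y\sqrt{f_T(y)}\,\Sigma(y)}\ge\frac{|\mathcal F_x|}{4\Gamma}.\tag{14}$$

*Step 4: conclusion.* For every decoder,
$$P_{\max}\ge\frac1M\sum_y\Big[\sum_xW_x(y)-\max_xW_x(y)\Big]\ge\frac1{2M}\sum_x\sum_y\max_{x'\ne x}\min\{W_x(y),W_{x'}(y)\}.$$
To check the second inequality, fix $y$. The term of one most likely codeword is at most the bracket, and so is the sum of all the other terms. Combining this with (11), (12) and (14) gives
$$P_{\max}\ge\frac{e^{-n^{2/3}}z^{2(N-t)}}{16(t+1)\Gamma}\binom Nt.$$
The lemma follows from $\binom Nt\ge(N/t)^t$. ∎

*Proof of Theorem 3.* The hypotheses imply $L>10$ and $\ln16\le\ell\le L/2$.

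*Lower bound in (9).* By Bertrand's postulate, there is a prime $p$ with $\frac12w^{-1/2}<p\le w^{-1/2}$. The parameter $\theta$ of Corollary 1 then satisfies
$$\tau\le\theta\le\frac{\tau L}{L-\ln4}+3\sqrt w\le\tau\Big(1+\frac5L\Big).$$
The corollary applies, because $\theta(1+z^2/w)\le\frac32(\frac1{16}+\frac15)<1$. Also,
$$h(\theta)\le\theta(1+\ell)\le\tau\ell+4\tau.$$
Substituting these estimates in (6) gives the bound.

*Upper bound in (9).* Apply Lemma 3 with $\sigma=\tau L/(L+1)$. Its hypotheses hold, since $R=w\sigma(L+1)$ and $z^2\le w/(5\tau)\le\tau/(5L^2)\le\sigma$. The bound follows from
$$\tau-\sigma\le\frac\tau L,\qquad\sigma\ln\frac1\sigma\ge\tau\ell-\frac\tau2,\qquad\Lambda\le7\ell,\qquad\ln(28e)+\frac12<5.$$

*Proof of (10).* At $a=3\tau$, (4) gives $i(a)\ge3\tau(L-\ell)\ge R/w$, while
$$i'(a)\le\ln\frac a{(1-a)^2w}\le\ln\frac{5\tau}w\le2d.$$
By (B) and Lemma 1, $\mathcal E_*=\mathcal E_{\rm CKM}$.

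Next take $a=\tau L/(L-\ell+1)$, which lies in $[\tau,2\tau]$. By (4), $i(a)\le a(L-\ell+1)=R/w$. So (A) gives $\mathcal E_{\rm CKM}\le2dw(1-a)$, which is the right side of (10). ∎

*Remark.* For $R\le R_1$, we have $\mathcal E_{\rm CKM}=2dw(1-a^*)$, where $a^*>w$ solves $w\,i(a^*)=R$. The quantity $2w(1-a^*)n$ is the Gilbert–Varshamov distance for constant weight codes. By (11), codes containing even one pair at this distance have exponent at most $\mathcal E_{\rm CKM}$. No sharper analysis or better decoding of such codes can therefore produce the gains of Theorem 2 and Corollary 2.

## 6. A Statistical-Mechanical Interpretation

This section is interpretive, and none of the proofs depends on it. In [1], the sum (1) is viewed as the partition function of a random energy model, with distances as energies. The curved part of the expurgated bound corresponds to the glassy phase. There the energy spectrum ends where its entropy vanishes, and subexponentially many codewords dominate the sum.

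The Singleton constraint cuts the spectrum off at a higher energy, where the entropy is still positive. In the regime of Corollary 2, the ground state has energy about $2dw(1-\tau)$ and entropy about $w\tau\ell$ per channel use. Their difference is the central expression in (9). Step 2 of Lemma 3 shows that this degeneracy is unavoidable: a code without much closer pairs has, on average, at least $\exp\{nw\tau(\ell-O(1))\}$ neighbors at about that distance. In this regime, the glassy phase is thus a feature of the random ensemble that optimal codes do not share.

The restriction $\mu<1/2$ comes from the term $1/(p-1)$ in Theorem 1, that is, from the genus of the curve. Lemma 3 has no such restriction. We do not know whether the coefficient $\beta+\mu$ can be attained for $1/2<\mu<\min\{1,\beta\}$.
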